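# Schäffer's girth conjecture in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The girth of a normed space is the infimal length of a centrally symmetric loop on its unit sphere. Schäffer conjectured that in dimension at least three the girth is at most $2\pi$, with equality only for inner product spaces. Existing theory gives the inequality only in the limit of infinite dimension, and does not give the equality case. In this paper, we prove both parts of the conjecture for *every* normed space whose dimension exceeds an absolute constant, including all infinite-dimensional spaces. No smoothness or strict convexity is assumed. The proof lifts a planar loop out of its plane, in the direction in which the unit sphere tilts. For a random plane in high dimension, the length saved by tilting outweighs the excess length of the planar loop. We also obtain a stability estimate.

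## 1 Introduction

The unit sphere of a real normed space $X$ carries a natural length structure, and its metric invariants are isometric invariants of $X$. One of the most studied is the *girth*, the infimum of the lengths of centrally symmetric loops on the sphere [12, 13]. Inner product spaces have girth $2\pi$.

Schäffer posed two conjectures about this invariant [13]; both are restated in [2, Sec. 1]. The first says that a space and its dual have the same girth. It was proved by Álvarez Paiva [2]. This paper concerns the second.

**Conjecture (Schäffer).** *If $\dim X\ge 3$, then $\operatorname{girth}(X)\le 2\pi$, with equality if and only if $X$ is an inner product space.*

The obvious loops to try are the unit circles of two-dimensional subspaces. Their lengths can lie anywhere in $[6,8]$. In high dimension, Dvoretzky's theorem provides one of length close to $2\pi$, but the error may have either sign. This raises two questions. How much length can a loop save by leaving its plane? Can the saving be compared with that error when the norm is not smooth?

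Our main result (Theorem 6) answers both. We attach to each norm $N$ on $\mathbb R^n$ an energy $\mathcal E(N)\in[0,1]$ that vanishes only for the Euclidean norm. After a suitable linear change of coordinates, we prove
$$
\Big(\frac{\operatorname{girth}(\mathbb R^n,N)}{2\pi}\Big)^2\le 1-\Big(\frac29-\frac{C}{\sqrt n}\Big)\mathcal E(N),\tag{1}
$$
where $C$ is an absolute constant. Consequently, the conjecture holds whenever $\dim X\ge n_0$, for an absolute constant $n_0$ (Theorem 12). We do not compute $n_0$, and we make no claim about the conjecture in dimensions below it.

### 1.1 Related work

Our tilt is a variant of, and is named after, a quantity in the work of Kileel, Moscovich, Zelesko and Singer on graph Laplacians built from an arbitrary norm [8]. Their limiting operator has two parts. One depends only on a linear section of the unit ball. The other depends on a function they call *tilt*, which records how the unit sphere leans over that section in normal directions, and which they define without differentiability. The length of a loop splits in a similar way. We then show that the section part is of lower order than the tilt part as the ambient dimension grows. Girth is not considered in [8].

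We need a version of tilt that can be controlled by a Lipschitz map. For this we use Moreau's proximal map [11] and Minty's parameterization of monotone operators [10].

The closest earlier result on the conjecture is Schäffer's asymptotic bound, recalled in Section 2.1. To the best of our knowledge, the inequality had not been proved in any finite dimension, and the equality statement had not been proved even in infinite dimension. At the opposite extreme, nonreflexive Banach spaces have girth $4$ [14]. Faifman [5] studied a quotient variant of the girth and proved a duality theorem for it.

Systolic inequalities near Zoll contact forms [3, 1] bound shortest closed geodesics in terms of volume. They require closeness to a Zoll structure in a smooth topology, which a polyhedral sphere never has.

| Symbol | Description |
|---|---|
| $N$, $N^*$ | A norm on $\mathbb R^n$ and its dual |
| $\lvert\cdot\rvert$, $\langle\cdot,\cdot\rangle$ | Euclidean norm and inner product |
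| $\sigma$ | Uniform probability measure on $\mathbb S^{n-1}$ |
| $\operatorname{avg}$, $\lVert\cdot\rVert$ | Mean and normalized $L^2$-norm on $\mathbb R/2\pi\mathbb Z$ |
| $R$, $\mathcal E(N)$ | Reflection map and energy of $N$ |
| $\Pi$, $P$ | A two-dimensional subspace and the orthogonal projection onto it |
| $\gamma$ | Unit-speed Euclidean unit circle in $\Pi$ |
| $N_\Pi$, $\operatorname{tilt}_\Pi$ | Planar norm and tilt (Section 3.3) |

*Table 1. List of notation. The letter $C$ and the symbol $O(\cdot)$ always refer to absolute constants, which may change from line to line.*

## 2 Background: the girth of a normed space

Call a vector-valued function $F$ on $\mathbb R/2\pi\mathbb Z$ *antipodal* if $F(s+\pi)=-F(s)$. An *antipodal loop* is a Lipschitz antipodal function. For $\dim X\ge2$, the girth of $X$ is the infimum of the lengths of antipodal loops in its unit sphere. Lengths are measured in the norm of $X$. By definition,
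$$
\operatorname{girth}(X)\le\operatorname{girth}(Y)\quad\text{for every subspace } Y\subseteq X \text{ with } \dim Y\ge2. \tag{2}
$$

To bound the girth from above, it is enough to find a loop that avoids the open unit ball. This fact goes back to Schäffer [12]. We include a proof in Appendix A.

**Lemma 1.** *If $q$ is an antipodal loop in $(\mathbb R^n,N)$ that avoids the origin, then*
$$
\Big(\frac{\operatorname{girth}(\mathbb R^n,N)}{2\pi}\Big)^2\le\frac{\operatorname{avg}N(q')^2}{\min N(q)^2}.
$$

### 2.1 Existing theory: planar sections

Gołąb [6] proved that the unit circle of a normed plane has length between $6$ and $8$. By (2), every normed space of dimension at least two therefore satisfies
$$
\operatorname{girth}(X)\le 8.\tag{3}
$$
Dvoretzky's theorem [4] and the continuity of the girth in the Banach–Mazur distance give more.

**Theorem 2** (Schäffer [12, 13]: Asymptotic bound). *The supremum of the girth over $n$-dimensional normed spaces tends to $2\pi$ as $n\to\infty$. In particular, infinite-dimensional spaces have girth at most $2\pi$.*

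Theorem 12 shows that this sequence of suprema is eventually constant, and identifies the maximizers. Its proof uses neither Theorem 2 nor Dvoretzky's theorem.

## 3 Ingredients, main theorem statement, first examples

This section leads to the statement of Theorem 6. We first collect standard tools, and then construct the tilt.

### 3.1 Preliminaries from harmonic analysis

Write $\|F\|=(\operatorname{avg}|F|^2)^{1/2}$. An antipodal $F\in L^2$ has only odd Fourier modes. It has a unique antipodal primitive, $\mathcal IF(s)=-\frac12\int_s^{s+\pi}F$, and
$$
\sup|\mathcal IF|\le\frac\pi2\|F\|,\qquad \|\mathcal IF\|^2=\sum_{k\text{ odd}}\frac{|\widehat F(k)|^2}{k^2}\le\|F\|^2.\tag{4}
$$

We use three classical facts. In the last two, $n\ge 3$.

- **Maximal inequality** [16, Ch. II]. For a $2\pi$-periodic function $g$, put $g^*(s)=\sup_{\delta>0}\frac1{2\delta}\int_{s-\delta}^{s+\delta}|g|$. Then $\|g^*\|\le C\|g\|$.

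- **Spherical harmonics** [7, Ch. 3]. The spaces $\mathcal H_l$ of spherical harmonics of degree $l$ on $\mathbb S^{n-1}$ are pairwise inequivalent irreducible representations of $O(n)$. The spherical Laplacian acts on $\mathcal H_l$ by $-l(l+n-2)$. For an orthonormal basis $(Y_i)$ of $\mathcal H_l$, the sum $\sum_iY_i(u)Y_i(v)$ is a positive multiple of $G_l^{(n-2)/2}(\langle u,v\rangle)$. Here the Gegenbauer polynomials are defined by $\sum_lG_l^\kappa(x)t^l=(1-2xt+t^2)^{-\kappa}$, and satisfy $(G_l^\kappa)'=2\kappa G_{l-1}^{\kappa+1}$.

- **Poincaré inequality** [9, Ch. 5]. Equip $SO(n)$ with Haar probability measure and the Hilbert–Schmidt metric. Every Lipschitz function $F:SO(n)\to\mathbb R$ satisfies $\operatorname{Var}F\le\frac Cn\,\mathbb E|\nabla F|^2$.

### 3.2 Preliminaries from convex geometry

Let $h(t)$ be the support function of a planar convex body in the direction $\gamma(t)=(\cos t,\sin t)$. Boundary arclength, pushed forward by the outer normal angle, is the measure $h+h''$. Wherever $h$ is differentiable, the unique support point is $h\gamma+h'\gamma'$. See [15].

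The next construction encodes an arbitrary norm by a Lipschitz map.

**Definition 1** (Reflection map and energy). Let $N$ be a norm on $\mathbb R^n$. For $u\in\mathbb R^n$, let $v(u)$ be the unique minimizer of $v\mapsto N(v)^2+|v-2u|^2$. The *reflection map* and the *energy* of $N$ are
$$
R(u):=v(u)-u,\qquad \mathcal E(N):=\int_{\mathbb S^{n-1}}|R|^2\,d\sigma .
$$

**Lemma 3.** *The reflection map has the following properties.*

1. *$R(u)$ is the unique vector such that $u-R(u)$ is a subgradient of $\frac12N^2$ at $u+R(u)$. The map $u\mapsto u+R(u)$ is onto.*
2. *$R$ is $1$-Lipschitz, and $R(tu)=tR(u)$ for all $t\in\mathbb R$.*
3. *$N(u+R(u))^2=N^*(u-R(u))^2=|u|^2-|R(u)|^2$. In particular, $|R(u)|<|u|$ for $u\ne0$.*
4. *$R$ is the gradient of the even function $\Psi(u)=\frac12\langle R(u),u\rangle$.*

These properties come from [10, 11]; see Appendix B. By item 3, $\mathcal E(N)=0$ forces $N=|\cdot|$.

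### 3.3 Tilt construction

Fix a two-dimensional subspace $\Pi\subseteq\mathbb R^n$, with orthogonal projection $P$. Adding a normal vector to $x\in\Pi$ can decrease its norm. We charge a quadratic price for doing so and take the best choice.

**Proposition/Definition 4** (Tilt). *For $x\in\Pi$, define*
$$
N_\Pi(x)^2:=\min_{\eta\in\Pi^\perp}\big(N(x+\eta)^2+|\eta|^2\big),\tag{5}
$$
*and let $\operatorname{tilt}_\Pi(x)$ be the unique minimizer. Then $N_\Pi$ is a norm on $\Pi$, and $\operatorname{tilt}_\Pi(tx)=t\operatorname{tilt}_\Pi(x)$ for all $t\in\mathbb R$. The reflection map of $N_\Pi$ is $r:=PR|_\Pi$, and*
$$
\operatorname{tilt}_\Pi\big(u+r(u)\big)=(I-P)R(u)\qquad(u\in\Pi).\tag{6}
$$

*Proof.* The expression in (5) is the square of a norm of the pair $(x,\eta)$, so $N_\Pi$ is a quotient norm. The expression is strictly convex in $\eta$, which gives uniqueness and hence homogeneity of the minimizer.

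Fix $u\in\Pi$. Put $x=u+r(u)$ and $\eta=(I-P)R(u)$. By Lemma 3, $u-r(u)-\eta$ is a subgradient of $\frac12N^2$ at $x+\eta$. Thus, for all $\tilde x\in\Pi$ and $\tilde\eta\in\Pi^\perp$,
$$
N(\tilde x+\tilde\eta)^2+|\tilde\eta|^2\ \ge\ N(x+\eta)^2+|\eta|^2+2\langle u-r(u),\tilde x-x\rangle+|\tilde\eta-\eta|^2 .
$$
Taking $\tilde x=x$ proves (6). Minimizing over $\tilde\eta$ shows that $u-r(u)$ is a subgradient of $\frac12N_\Pi^2$ at $u+r(u)$. By Lemma 3, item 1, $r$ is the reflection map of $N_\Pi$. ∎

*Remark 1.* For a smooth norm, the tilt of [8] at a tangent vector $a$ and a normal vector $b$ equals $-\langle\nabla N(a),b\rangle/N(a)^3$. The optimality condition in (5) reads
$$
\langle\operatorname{tilt}_\Pi(x),b\rangle=-N(v)\langle\nabla N(v),b\rangle,\qquad v=x+\operatorname{tilt}_\Pi(x),\quad b\in\Pi^\perp .
$$
Up to normalization this is the same derivative, evaluated at the displaced point.

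### 3.4 Balanced norms and main theorem statement

The girth is invariant under linear changes of coordinates, but the energy is not. We therefore fix a position.

**Definition 2** (Balanced norm). A norm on $\mathbb R^n$ is *balanced* if $\int\langle R(u),Au\rangle\,d\sigma(u)=0$ for every symmetric matrix $A$.

**Lemma 5.** *Every $n$-dimensional normed space is linearly isometric to $\mathbb R^n$ with a balanced norm.*

The proof is in Appendix C.

**Theorem 6** (Main result: Girth bound for an arbitrary norm). *There is an absolute constant $C$ such that, for every $n\ge3$ and every balanced norm $N$ on $\mathbb R^n$,*
$$
\Big(\frac{\operatorname{girth}(\mathbb R^n,N)}{2\pi}\Big)^2\le 1-\Big(\frac29-\frac{C}{\sqrt n}\Big)\mathcal E(N).
$$

The proof occupies Section 4.

### 3.5 Example: ellipsoidal norms

Let $N(v)=|e^Av|$ with $A$ symmetric. Lemma 3 gives $u-R(u)=e^{2A}(u+R(u))$, so $R(u)=-\tanh(A)u$. The girth is $2\pi$, while the energy is positive unless $A=0$. Thus the balancing hypothesis cannot be dropped. Along each great circle this $R$ has only the Fourier modes $\pm1$. In Section 4, the saving in length comes from the higher modes.

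### 3.6 Example: the $\ell_1$-norm

Let $N(v)=c\sum_i|v_i|$ with $c>0$. Then $u-R(u)$ is obtained by clipping each coordinate of $2u$ to $[-t,t]$, where $t$ solves $t=c^2\sum_i(2|u_i|-t)_+$. The gradient of $N$ jumps across the coordinate hyperplanes, but $R$ is continuous and piecewise linear.

## 4 Proof of Theorem 6

The proof has six steps. In Steps 1–3 we fix a plane and study the unit circle of $N_\Pi$. In Step 4 we lift that circle using the tilt, which gives a bound on the girth for each plane. In Steps 5–6 we average over planes. Only these last two steps use that $N$ is balanced.

Let $e_1,e_2$ be an orthonormal basis of $\Pi$, and put $\gamma(\theta)=e_1\cos\theta+e_2\sin\theta$. Define
$$
w:=(I-P)R\circ\gamma,\qquad W:=\mathcal Iw,\qquad \rho:=\|r\circ\gamma\|,\qquad \nu:=\|\langle W,w\rangle\|,\qquad \tau:=\rho+\nu .
$$
Note that $|w|\le1$. In Steps 1–3, we assume that $\rho$ is below a sufficiently small absolute constant.

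### 4.1 Step 1: bound the length of the planar circle

Abbreviate $r_\theta=r(\gamma(\theta))$, and set $\alpha=\langle r_\theta,\gamma\rangle$ and $\beta=\langle r_\theta,\gamma'\rangle$. Lemma 3, applied to $N_\Pi$, gives
$$
\alpha'=2\beta,\qquad \big|(|r_\theta|^2)'\big|\le2|r_\theta| .
$$
Hence both $\alpha$ and $|r_\theta|^2$ have mean $O(\rho)$ and total variation $O(\rho)$. It follows that
$$
\sup|\alpha|+\sup|r_\theta|^2\le C\rho.\tag{7}
$$

Define
$$
p(\theta)=\frac{\gamma(\theta)+r_\theta}{\sqrt{1-|r_\theta|^2}},\qquad p_*(\theta)=\frac{\gamma(\theta)-r_\theta}{\sqrt{1-|r_\theta|^2}} .
$$
By Lemma 3, $N_\Pi(p)=N_\Pi^*(p_*)=\langle p,p_*\rangle=1$. Also,
$$
|p|^2=1+2\alpha+O(|r_\theta|^2),\qquad |p_*|^2=1-2\alpha+O(|r_\theta|^2).\tag{8}
$$
Let $a(\theta)$ and $b(\theta)$ be the polar angles of $p(\theta)$ and $p_*(\theta)$, chosen close to $\theta$. These are Lipschitz functions, and
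$$
a-\theta=O(|r_\theta|),\qquad b-\theta=O(|r_\theta|),\qquad 0\le a',b'\le C .\tag{9}
$$
Only the signs of the derivatives need comment. For almost every $\theta$, the homogeneous map $r$ is differentiable at $\gamma(\theta)$, and $Dr\,\gamma=r_\theta$. Then
$$
\det\big(\gamma\pm r_\theta,\ (\gamma\pm r_\theta)'\big)=\det(I\pm Dr)\ge0,
$$
because $Dr$ has operator norm at most $1$. In particular, $p$ runs once around the unit circle of $N_\Pi$, possibly with pauses.

**Lemma 7.** *Let $2\pi\ell$ be the $N_\Pi$-length of the unit circle of $N_\Pi$. Then $\ell\le1+C\rho^2$.*

*Proof.* The functions $h=N_\Pi^*\circ\gamma$ and $k=N_\Pi\circ\gamma$ are the support functions of the unit disc and of its polar. Put $k_+(t)=k(t+\pi/2)$. Where the outer normal of the disc is $\gamma(t)$, its tangent is $\gamma(t+\pi/2)$. Integrating $k_+$ against $h+h''$ therefore gives
$$
2\pi\ell=\int_0^{2\pi}(hk_+-h'k_+')\,dt\le\frac12\int_0^{2\pi}(h^2+h'^2+k^2+k'^2)\,dt .
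$$
The point $p(\theta)$ is a support point of the disc in the direction $\gamma(b(\theta))$. So $h^2+h'^2=|p(\theta)|^2$ at $t=b(\theta)$ whenever $h$ is differentiable there. Likewise, $k^2+k'^2=|p_*(\theta)|^2$ at $t=a(\theta)$. Changing variables and using (8) and (9), we get
$$
2\pi\ell\le\frac12\int_0^{2\pi}\big(|p|^2b'+|p_*|^2a'\big)\,d\theta=2\pi+\int_0^{2\pi}\alpha\,(b-a)'\,d\theta+O(\rho^2).
$$
After integration by parts, the last integral is $\int2\beta(a-b)\,d\theta$. This is $O(\rho^2)$ by (9). ∎

### 4.2 Step 2: parameterize the planar circle at constant speed

**Lemma 8.** *There is an antipodal loop $x$ in $\Pi$ such that $N_\Pi(x)=1$, $N_\Pi(x')=\ell$ almost everywhere, and*
$$
\sup|x|\le2,\qquad \sup|\langle x,\gamma\rangle|\le C\rho,\qquad \|x'-\gamma\|\le C\rho .
$$

*Proof.* The function $\langle p(\cdot),p_*(\theta)\rangle$ has a maximum at $\theta$. Hence $p'\perp p_*$ almost everywhere. Since $\det(p,p')=|p|^2a'$, we obtain
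$$
p'=\frac{|p|\,a'}{\cos(a-b)}\,\gamma(b+\pi/2).
$$
By (7)–(9), both $|p|$ and $\cos(a-b)$ are uniformly $1+O(\rho)$. So is $N_\Pi\circ\gamma$, because $N_\Pi(\gamma(a))=1/|p|$ and $a$ is onto. Therefore $N_\Pi(p')=(1+O(\rho))a'$ and $\ell=1+O(\rho)$. Set
$$
S(\theta):=a(0)+\frac\pi2+\frac1\ell\int_0^\theta N_\Pi(p').
$$
Then $0\le S'\le C$, $S(\theta+\pi)=S(\theta)+\pi$, and $S=a+\pi/2+O(\rho)$ uniformly.

Define $x$ by $x\circ S=p$. It is an antipodal loop of constant speed $\ell$. Uniformly in $s$, we have $x(s)=\gamma(s-\pi/2)+O(\rho)$, which gives the first two bounds. For almost every $\theta$ with $S'(\theta)>0$,
$$
x'(S(\theta))=(1+O(\rho))\,\gamma(b(\theta)+\pi/2)=\gamma(S(\theta))+O(\rho+|r_\theta|).
$$
Squaring the error and integrating against $S'\,d\theta$ gives the third bound. ∎

### 4.3 Step 3: invert the map $u\mapsto u+r(u)$

To evaluate the tilt by (6), we must write velocities in the form $u+r(u)$. At a corner of the unit circle this map collapses a whole sector, so it has no continuous inverse. The following mean-square estimate replaces continuity.

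**Lemma 9.** *For every square-integrable $z:\mathbb R/2\pi\mathbb Z\to\Pi$, there is a measurable $u:\mathbb R/2\pi\mathbb Z\to\Pi$ with*
$$
u+r(u)=z,\qquad \|u-\gamma\|\le C\big(\rho+\|z-\gamma\|\big).
$$

*Proof.* Let $\Theta(t)=\min\{\theta:a(\theta)=t\}$. This function is nondecreasing, and $g(t)=\Theta(t)-t$ is periodic. By (9),
$$
\|g\|^2=\operatorname{avg}\big((\theta-a)^2a'\big)\le C\rho^2 .
$$
Write $z(s)=|z(s)|\gamma(t(s))$ with $t(s)-s\in(-\pi,\pi]$, taking $t(s)=s$ where $z(s)=0$. Elementary geometry gives
$$
\delta(s):=|t(s)-s|\le\pi|z(s)-\gamma(s)| .
$$
Put $\theta(s)=\Theta(t(s))$. If $\delta=\delta(s)>0$, then monotonicity of $\Theta$ yields
$$
\theta(s)-s\le\frac1\delta\int_{s+\delta}^{s+2\delta}(\Theta(t)-s)\,dt\le2\delta+4g^*(s).
$$
The interval $[s-2\delta,s-\delta]$ gives the matching lower bound. If $\delta=0$, then $\theta(s)-s=g(s)$. By the maximal inequality,
$$
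\|\theta(s)-s\|\le C(\rho+\|z-\gamma\|).
$$

Now define $u=|z|\,\gamma(\theta)/|\gamma(\theta)+r_\theta|$, with $\theta=\theta(s)$. By homogeneity, $u+r(u)=|z|\gamma(a(\theta))=z$. The denominator is $1+O(\rho)$ by (7). Hence
$$
|u(s)-\gamma(s)|\le C\big(\rho+|z(s)-\gamma(s)|\big)+|\theta(s)-s|,
$$
and the lemma follows. ∎

### 4.4 Step 4: tilt the loop out of the plane

We first explain the mechanism. Let $y$ be the antipodal primitive of $\operatorname{tilt}_\Pi(x')$. By (5),
$$
N(x+y)^2\ge1-|y|^2,\qquad N(x'+y')^2=\ell^2-|y'|^2 .
$$
The lifted loop may sink into the ball by an amount governed by $|y|^2$. It also slows down by an amount governed by $|y'|^2$. By (4), the second effect is at least as large on average. In the proof, we enlarge $x$ in advance to compensate for the sinking.

**Proposition 10.** *For every plane $\Pi$,*
$$
\Big(\frac{\operatorname{girth}(\mathbb R^n,N)}{2\pi}\Big)^2\le1-\big(\|w\|^2-\|W\|^2\big)+C\tau\big(\tau+\|w\|\big)+C\,\mathbf 1\big\{\|W\|^2>\tfrac89\big\}.\tag{10}
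$$

*Proof.* We have $0\le\|w\|^2-\|W\|^2\le1$. By (3), after enlarging $C$, we may assume that $\|W\|^2\le8/9$ and that $\tau$ is below a small absolute constant. Steps 1–3 then apply. Write $\varepsilon=\tau(\tau+\|w\|)$, which is also small.

*Construction of the loop.* Since $(|W|^2)'=2\langle W,w\rangle$, we have $|W|^2=\|W\|^2+O(\nu)$ uniformly. In particular, $|W|^2\le9/10$. Define
$$
\lambda=(1-|W|^2)^{-1/2},\qquad\bar\lambda=(1-\|W\|^2)^{-1/2},\qquad\mu=\lambda'/\lambda=\lambda^2\langle W,w\rangle .
$$
The function $\lambda$ is $\pi$-periodic, and
$$
1\le\lambda,\bar\lambda\le\sqrt{10},\qquad\sup|\lambda-\bar\lambda|\le C\nu,\qquad\|\mu\|\le10\nu.\tag{11}
$$

Take $x$ from Lemma 8 and put $z=x'+\mu x$, so that $(\lambda x)'=\lambda z$. Then $\|z-\gamma\|\le C\tau$. Lemma 9 provides $u$ with
$$
z=u+r(u),\qquad\|u-\gamma\|\le C\tau.\tag{12}
$$
The function $\operatorname{tilt}_\Pi(\lambda z)$ is antipodal, because the tilt is odd. It is bounded, because $|\operatorname{tilt}_\Pi|\le N_\Pi$. We may therefore define antipodal loops
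$$
y:=\mathcal I\big(\operatorname{tilt}_\Pi(\lambda z)\big),\qquad q:=\lambda x+y .
$$

By (6), $y'=\lambda(I-P)R(u)$. Since $R$ is $1$-Lipschitz, (12) gives $\|y'-\lambda w\|\le C\tau$. By (11), also $\|y'-\bar\lambda w\|\le C\tau$. Applying (4) to the latter difference, and then (11) again, we arrive at
$$
\|y'-\lambda w\|\le C\tau,\qquad\sup|y-\lambda W|\le C\tau.\tag{13}
$$

*Position of the loop.* We have $y\in\Pi^\perp$ and $\sup|W|\le C\|w\|$. So (5) and (13) imply
$$
N(q)^2\ge\lambda^2-|y|^2\ge\lambda^2(1-|W|^2)-C\varepsilon=1-C\varepsilon.\tag{14}
$$

*Speed of the loop.* By the definition of the tilt,
$$
N(q')^2=\lambda^2N_\Pi(z)^2-|y'|^2.\tag{15}
$$
The vector $\xi=u-r(u)$ is a subgradient of $\frac12N_\Pi^2$ at $z$. Comparing $z$ with $x'=z-\mu x$ gives
$$
N_\Pi(z)^2\le\ell^2+2\mu\langle\xi,x\rangle .
$$
We have $|\xi-\gamma|\le2|u-\gamma|+|r(\gamma)|$. Thus Lemma 8 and (12) give $\|\langle\xi,x\rangle\|\le C\tau$. Together with Lemma 7 and (11), this yields
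$$
\operatorname{avg}\big(\lambda^2N_\Pi(z)^2\big)\le\operatorname{avg}\lambda^2+C\tau^2 .
$$
By (13), $\|y'\|^2\ge\|\lambda w\|^2-C\tau\|w\|$. Insert both bounds into (15), and use the identity $\lambda^2=1+\lambda^2|W|^2$:
$$
\begin{aligned}
\operatorname{avg}N(q')^2&\le1+\operatorname{avg}\big(\lambda^2(|W|^2-|w|^2)\big)+C\varepsilon\\
&\le1-\bar\lambda^2\big(\|w\|^2-\|W\|^2\big)+C\varepsilon&&[\text{by (11) and }\|W\|\le\|w\|\le1]\\
&\le1-\big(\|w\|^2-\|W\|^2\big)+C\varepsilon&&[\bar\lambda\ge1].
\end{aligned}
$$
Lemma 1 and (14) now give (10). ∎

### 4.5 Step 5: average the saving over planes

From now on, $e_1,e_2$ are the first two columns of a Haar-random matrix in $SO(n)$. Since $n\ge3$, the pair $(\gamma(\theta),\gamma'(\theta))$ is a uniformly distributed orthonormal pair for every $\theta$.

Let $\psi=\Psi|_{\mathbb S^{n-1}}$, and let $\nabla_S$ denote the spherical gradient. By Lemma 3,
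$$
R(u)=2\psi(u)u+\nabla_S\psi(u)\qquad(|u|=1).\tag{16}
$$
Suppose $\chi\in\mathcal H_l$ with $l\in\{0,2\}$. Then $\chi$ is the restriction of a quadratic form $\frac12\langle Au,u\rangle$, and $Au=2\chi u+\nabla_S\chi$. Since $N$ is balanced,
$$
0=\int\langle R(u),Au\rangle\,d\sigma=\big(4+l(l+n-2)\big)\int\psi\chi\,d\sigma .
$$
As $\psi$ is even, it follows that **$\psi$ contains only spherical harmonics of even degree $l\ge4$.**

**Lemma 11.** *We have $\mathbb E\|W\|^2\le\frac79\,\mathbb E\|w\|^2$.*

*Proof.* For $\phi$ in the Sobolev space $H^1(\mathbb S^{n-1})$, put
$$
w_\phi=(I-P)\nabla_S\phi\circ\gamma,\qquad B_k(\phi)=\mathbb E\,|\widehat{w_\phi}(k)|^2 .
$$
By (16), $w=w_\psi$. Each $B_k=B_{-k}$ is a bounded, $O(n)$-invariant quadratic form on $H^1$. By Schur's lemma,
$$
B_k(\phi)=\sum_lc_{l,k}\int\phi_l^2\,d\sigma,
$$
where $\phi_l$ is the component of $\phi$ in $\mathcal H_l$ and $c_{l,k}\ge0$.

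We compute these coefficients up to a factor depending on $l$ and $n$. Let $(Y_i)$ be an orthonormal basis of $\mathcal H_l$. Differentiate $\sum_iY_i(u)Y_i(v)$ once in $u$ and once in $v$, at $u=\gamma(\theta)$ and $v=\gamma(\theta')$, along the same unit vector of $\Pi^\perp$. The two first derivatives of $\langle u,v\rangle$ vanish, and its mixed derivative is $1$. Summing over an orthonormal basis of $\Pi^\perp$ shows that
$$
\sum_i\langle w_{Y_i}(\theta),w_{Y_i}(\theta')\rangle\quad\text{is a positive multiple of}\quad G_{l-1}^{n/2}(\cos(\theta-\theta')).
$$
Hence, for fixed $l$, the $c_{l,k}$ are proportional to the Fourier coefficients of $G^{n/2}_{l-1}(\cos\theta)$.

Put $\kappa=n/2$. Factoring the generating function as $(1-te^{i\theta})^{-\kappa}(1-te^{-i\theta})^{-\kappa}$ gives
$$
G_{l-1}^{\kappa}(\cos\theta)=\sum_{j=0}^{l-1}d_j\,d_{l-1-j}\,e^{i(l-1-2j)\theta},\qquad d_j=\frac{\kappa(\kappa+1)\cdots(\kappa+j-1)}{j!}.
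$$
For $l=2m\ge4$, we obtain
$$
\frac{c_{l,3}}{c_{l,1}}=\frac{d_{m-2}\,d_{m+1}}{d_{m-1}\,d_m}=\frac{m-1}{m+1}\cdot\frac{\kappa+m}{\kappa+m-2}\ge\frac13 .
$$
Thus $B_3(\psi)\ge\frac13B_1(\psi)$. The modes $\pm1$ therefore carry at most three quarters of $\mathbb E\|w\|^2=\sum_{k\text{ odd}}B_k(\psi)$. By (4),
$$
\mathbb E\|W\|^2=\sum_{k\text{ odd}}\frac{B_k(\psi)}{k^2}\le\Big(\frac34+\frac14\cdot\frac19\Big)\mathbb E\|w\|^2=\frac79\,\mathbb E\|w\|^2 .\qquad∎
$$

### 4.6 Step 6: average the errors and conclude

Write $\mathcal E=\mathcal E(N)$. The energy can be arbitrarily small, so each error term in (10) must be bounded by a small multiple of $\mathcal E$.

We start with $\rho$. Given $\gamma(\theta)$, the vector $\gamma'(\theta)$ is uniform among unit tangent vectors. Hence (16) gives
$$
\mathbb E\rho^2=4\int\psi^2\,d\sigma+\frac1{n-1}\int|\nabla_S\psi|^2\,d\sigma .
$$
Since $\psi$ has only degrees $l\ge4$, we have $4(n+2)\int\psi^2\,d\sigma\le\int|\nabla_S\psi|^2\,d\sigma\le\mathcal E$. Therefore
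$$
\mathbb E\rho^2\le\frac{2\mathcal E}{n-1},\qquad\mathbb E\|w\|^2=\mathcal E-\mathbb E\rho^2.\tag{17}
$$

Next we treat $\nu$. The map $R$ is $1$-Lipschitz and bounded by $1$ on the sphere, and $P=e_1e_1^\top+e_2e_2^\top$. So for each $\theta$, both $w(\theta)$ and $W(\theta)$ are $C$-Lipschitz functions on $SO(n)$. The random variable $F=\langle W(0),w(0)\rangle$ thus satisfies
$$
|\nabla F|\le C\big(|W(0)|+|w(0)|\big).
$$
Shifting $\theta$ preserves the law of $(W,w)$. This gives $\mathbb EF=\frac12\mathbb E\operatorname{avg}(|W|^2)'=0$ and $\mathbb EF^2=\mathbb E\nu^2$. By the Poincaré inequality,
$$
\mathbb E\nu^2\le\frac Cn\,\mathbb E\big(\|W\|^2+\|w\|^2\big)\le\frac{C\mathcal E}n.\tag{18}
$$

Similarly, the gradient of $\|W\|^2$ is bounded by $C\|W\|$, so $\operatorname{Var}\|W\|^2\le C\mathcal E/n$. Its mean is at most $7/9$, by Lemma 11. Chebyshev's inequality gives
$$
\mathbb P\big(\|W\|^2>\tfrac89\big)\le\frac{C\mathcal E}n.\tag{19}
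$$

*Finishing the proof of Theorem 6.* The left side of (10) does not depend on the plane, so we may take the expectation of the right side. Lemma 11 and (17) give
$$
\mathbb E\big(\|w\|^2-\|W\|^2\big)\ge\frac29\Big(1-\frac2{n-1}\Big)\mathcal E .
$$
By (17), (18) and the Cauchy–Schwarz inequality, $\mathbb E[\tau(\tau+\|w\|)]\le C\mathcal E/\sqrt n$. The last term of (10) is bounded by (19). Adding these estimates proves the theorem. ∎

## 5 Application: Schäffer's conjecture and its stability

Fix an integer $n_0\ge3$ with $C/\sqrt{n_0}\le1/9$, where $C$ is the constant of Theorem 6.

**Theorem 12** (Schäffer's conjecture in high dimensions). *Let $X$ be a real normed space with $n_0\le\dim X\le\infty$.*

1. *We have $\operatorname{girth}(X)\le2\pi$, with equality if and only if $X$ is an inner product space.*
2. *Let $Y\subseteq X$ have finite dimension $n\ge n_0$, and let $d$ be its Banach–Mazur distance from Euclidean space. Then*
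$$
\operatorname{girth}(X)\le2\pi-c_n\Big(\frac{d-1}{d+1}\Big)^{n+1},
$$
*where $c_n>0$ depends only on $n$.*

*Proof.* We begin with item 2. By Lemma 5, we may identify $Y$ with $(\mathbb R^n,N)$ for a balanced norm $N$. By (2) and Theorem 6,
$$
\operatorname{girth}(X)\le2\pi\sqrt{1-\mathcal E(N)/9}\le2\pi-\frac\pi9\,\mathcal E(N).
$$
Let $\omega=\max_{|u|=1}|R(u)|<1$. Every vector has the form $v=u+R(u)$. Item 3 of Lemma 3 therefore shows that, for all $v\neq0$,
$$
\frac{1-\omega}{1+\omega}\le\frac{N(v)^2}{|v|^2}\le\frac{1+\omega}{1-\omega}.
$$
Hence $d\le(1+\omega)/(1-\omega)$, that is, $\omega\ge(d-1)/(d+1)$. Since $R$ is $1$-Lipschitz, $|R|\ge\omega/2$ on a spherical cap of radius $\omega/2$. Thus $\mathcal E(N)\ge c_n'\,\omega^{n+1}$ for some $c_n'>0$, and item 2 follows.

Item 2 contains the inequality in item 1. If $\operatorname{girth}(X)=2\pi$, it shows that every $n_0$-dimensional subspace is Euclidean. Any two vectors lie in such a subspace, so the parallelogram law holds in $X$. Conversely, inner product spaces have girth $2\pi$. ∎

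## 6 Conclusion

We proved that, above an absolute dimension, inner product spaces are exactly the normed spaces of largest girth. Along a great circle, the reflection map of a norm splits into a planar part and a normal part. For a random plane, the planar part carries only an $O(1/n)$ fraction of the energy. The normal part is the tilt, and in balanced position a fixed fraction of its energy can be converted into a saving of length.

Two questions remain.

- **The dimension threshold.** What is the smallest $n_0$ for which item 1 of Theorem 12 holds? Our constants can be computed from the proof, but we made no attempt to keep them small.
- **Stability.** What is the best exponent in item 2 of Theorem 12?

## Appendices

### A Proof of Lemma 1

After scaling $q$ and shifting its parameter, we may assume $\min N(q)=N(q(0))=1$. By the Cauchy–Schwarz inequality, it suffices to show that the girth is at most the length of $q$.

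For $\delta>0$, the norm $N_\delta=N+\delta|\cdot|$ is strictly convex. Consider Lipschitz paths from $q(0)$ to $-q(0)$ in the closed set $\{N\ge1\}$. Half of $q$ is such a path. By the Arzelà–Ascoli theorem, there is one of least $N_\delta$-length. Call it $\zeta$, and parameterize it at constant speed.

On a component of the open set $\{s:N(\zeta(s))>1\}$, the path locally minimizes length without any constraint. By strict convexity it is a straight segment there. The endpoints of this segment have norm $1$, so $N\le1$ along it, a contradiction. Hence $\zeta$ lies in the unit sphere of $N$.

Following $\zeta$ by $-\zeta$ gives an antipodal loop. Its $N$-length is at most the $N_\delta$-length of $q$. Now let $\delta\to0$. ∎

### B Proof of Lemma 3

Put $f=\frac12N^2$. The optimality condition defining $v(u)$ is $2u-v(u)\in\partial f(v(u))$. This is the first statement of item 1. Given any $v$, choose $\xi\in\partial f(v)$ and set $u=(v+\xi)/2$. Then $v(u)=v$, which proves surjectivity.

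Homogeneity follows from uniqueness of the minimizer. Monotonicity of $\partial f$ gives
$$
0\le\big\langle(u-\tilde u)+(R(u)-R(\tilde u)),\ (u-\tilde u)-(R(u)-R(\tilde u))\big\rangle=|u-\tilde u|^2-|R(u)-R(\tilde u)|^2 .
$$
This proves item 2.

The relation $\xi\in\partial f(v)$ is equivalent to $\langle v,\xi\rangle=N(v)^2=N^*(\xi)^2$. Taking $v=u+R(u)$ and $\xi=u-R(u)$ gives the identity in item 3. If $|R(u)|=|u|$, then $v=\xi=0$, and so $u=0$.

Finally, the Moreau envelope $e(z)=\min_v\big(f(v)+\frac12|v-z|^2\big)$ is continuously differentiable, and its gradient is $z$ minus the minimizer [11]. Hence $R$ is the gradient of $\frac12|u|^2-\frac12e(2u)$. This function is even and homogeneous of degree two. By Euler's identity it equals $\frac12\langle R(u),u\rangle$. ∎

### C Proof of Lemma 5

Let $N$ be any norm on $\mathbb R^n$, and choose $K$ with $K^{-1}|v|\le N(v)\le K|v|$. For a symmetric matrix $A$, let $R_A$ be the reflection map of the isometric norm $v\mapsto N(e^Av)$. Let $\Phi(A)$ be the symmetric part of $\int R_A(u)u^\top d\sigma(u)$. We need a zero of $\Phi$.

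For $|u|=1$, the minimizer in Definition 1 is unique and lies in a fixed bounded set. It therefore depends continuously on $A$. By dominated convergence, $\Phi$ is continuous.

For $|u|=1$, item 3 of Lemma 3 gives
$$
|e^A(u+R_A(u))|\le K,\qquad|e^{-A}(u-R_A(u))|\le K .
$$
Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$. Use the first bound when $a_i\ge0$ and the second when $a_i<0$. In both cases,
$$
a_iu_i\,(R_A(u))_i\le-|a_i|u_i^2+K|a_i|e^{-|a_i|}\le-|a_i|u_i^2+K .
$$
Summing over $i$ and integrating, we find
$$
\operatorname{tr}(\Phi(A)A)\le-\frac1n\sum_i|a_i|+nK .
$$
Thus $\Phi$ points strictly inward on the boundary of a large ball in the space of symmetric matrices. By Brouwer's fixed point theorem, it has a zero. ∎
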